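# Constant Depth for Any Number of Gradient Steps: A Case on $n$-gram Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent (GD) on $n$-gram features has been proposed as an account of how language models predict hidden Markov sequences in context. The known Transformer construction spends one layer on each GD step, so depth $O(\log n)$ reaches only $O(\log n)$ steps. We remove both the restriction on the number of steps and the growth in depth. First, we show that the entire zero-initialized GD trajectory of the softmax cross-entropy loss can be approximated by threshold circuits of constant depth and polynomial size, for any step size bounded away from the stability limit. Second, we obtain a Transformer of absolute constant depth that emulates any number of steps to accuracy $\varepsilon$ on every input. It has two single-head attention layers and width $O(n^2N)+\mathrm{poly}(N/\varepsilon)$, where $N$ is the alphabet size. The width depends on neither the number of steps nor the number of examples. Third, we show that one attention layer cannot give this guarantee.

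## 1 Introduction

Pre-trained language models predict the output of an unknown Hidden Markov Model (HMM) well from a single prompt. Dai, Gao, Sattar, Sun and Dean [1] give evidence that they do so by fitting a predictor to the last $n$ observations. Their main theorem (Theorem 3.2 there) shows that the architecture can do this. A Transformer of depth $O(\log n)$ emulates $T=O(\log n)$ steps of GD on the cross-entropy loss over Kronecker $n$-gram features. For general $T$ their proof gives depth $O(\log n+T)$, and it states no bound on width.

The dependence on $T$ matters. A history that fills a fraction $f$ of the prompt needs order $1/f$ steps of constant size before its prediction moves appreciably, and typically $1/f$ is exponential in $n$. The dependence on $n$ can be removed with known counting heads [2, 3, 4]. However, turning the counts into the $T$-th iterate still takes either $T$ layers or a table of size exponential in the alphabet. We show that neither cost is necessary.

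**Contributions.**

1. We compute all iterates of softmax GD with threshold circuits of constant depth and polynomial size (Theorem 3.2).
2. We emulate any number of GD steps with a constant-depth Transformer of polynomial width. Its depth, width and weight precision are all bounded independently of $T$ (Theorem 3.3).
3. We show that its two attention layers are necessary, for every $T\ge1$ (Proposition 3.5).

## 2 In-context Gradient Descent on $n$-gram Features

### 2.1 The Prediction Task

We use the setting of [1]. Let $u_1,\dots,u_{n+m}\in\mathbb R^N$ be one-hot observations, and put $\phi_t=u_t\otimes\cdots\otimes u_{t-n+1}$. Example $t\in\{n,\dots,n+m-1\}$ has a one-hot label $y_t$. For next-observation prediction, $y_t=u_{t+1}$. Write $\sigma$ for softmax. Starting at $W_0=0$, run GD with step size $\eta$ on

$$\mathcal L_m(W)=-\frac1m\sum_{t=n}^{n+m-1}y_t^\top\log\sigma(W\phi_t).$$

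This loss is $\frac12$-smooth, so the standard stable range is $\eta<4$. A model **$\varepsilon$-emulates $T$ steps** if its output is within $\varepsilon$ of $\sigma(W_T\phi_{n+m})$ in $\ell_1$ on every input. No assumption on the HMM is involved.

As observed in [1], the columns of $W$ evolve separately. Define

$$\nu=\sum_{t=n}^{n+m-1}\mathbb 1\{\phi_t=\phi_{n+m}\}\,y_t,\qquad K=\|\nu\|_1,\qquad a=\frac{\eta\nu}{m},\qquad h=\|a\|_1\le\eta .$$

Then $\theta_s=W_s\phi_{n+m}$ satisfies

$$\theta_0=0,\qquad \theta_{s+1}=\Phi(\theta_s),\qquad \Phi(\theta):=\theta+a-h\,\sigma(\theta).\tag{1}$$

### 2.2 Models of Computation

**Transformers.** We use causal Transformers with residual connections. A layer consists of optional softmax attention followed by a ReLU network with one hidden layer. Attention has affine query, key and value maps and a relative-position bias.

Token $t$ carries $u_t$, the label $y_{t-1}$ (set to $u_t$ for $t\le n$), a one-hot encoding of $t\bmod(n+1)$, and a flag for $t=1$. For next-observation prediction, this is just the raw sequence with positional encodings. The output is the softmax of an affine function of the last token's final state. The *width* is the largest residual or hidden dimension.

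**Threshold circuits.** These are Boolean circuits with negations and majority gates of unbounded fan-in. Numbers are written in binary, and uniformity is not required.

## 3 Transformers Can Run Any Number of Steps at Constant Depth

### 3.1 Construction of the Emulator

Attention is needed only to reach the counts. The following lemma is a variant of the counting constructions in [2, 3, 4].

**Lemma 3.1.** *Fix $E$ tests $\mathbb 1\{w^\top\nu\ge k\}$, where $k$ and the entries of $w$ are integers of magnitude at most $\Lambda$. A three-layer Transformer evaluates all of them exactly at the last token. It has two single-head attention layers, width $O(n^2N+E)$, and weights of $O(\log(nmN\Lambda))$ bits.*

The proof is in Appendix D. Our main technical result concerns the recursion (1).

**Theorem 3.2.** *There is an absolute constant $D$ with the following property. Let $\bar\eta<4$, let $S\ge S_0(\bar\eta)$ be an integer, and let $N,T\le S$. There is a threshold circuit of depth $D$ and size $S^D$ that, given any $a\in S^{-1}\mathbb Z_{\ge0}^N$ with $0<\|a\|_1\le\bar\eta$, outputs $\theta_0,\dots,\theta_T$ with entrywise error at most $1/S$.*

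The proof occupies Appendices A–C and has three parts.

- **Iterates can be guessed coarsely.** Apart from eight coordinates, $\theta_{s,i}$ is a concave function of $a_i$. Also, GD moves at speed at most $\mathrm{polylog}(S)/s$. Hence $(\log S)^{2/3}$ bits of advice locate an iterate to within $O((\log S)^{-1/10})$.
- **Coarse trajectories can be corrected.** The map $\Phi$ preserves a complex strip. The correction is therefore a power series, of which only $O(\log S/\log\log S)$ terms are needed.
- **The correction has small circuits.** Each term has superpolynomially many monomials. Entrywise bounds on the linearized dynamics show that a fixed sample of polynomially many monomials suffices.

One round of guessing and correcting joins $(\log S)^{1/20}$ consecutive time intervals. There are only $\mathrm{polylog}(S)$ intervals to begin with, so a constant number of rounds covers the whole trajectory.

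Rescaling time then removes $T$ and $m$ from the size, which gives our main theorem.

**Theorem 3.3.** *There is an absolute constant $D$ with the following property. Fix $\bar\eta<4$. For all $N\ge2$, all $n,m,T\ge1$, all $\eta\in(0,\bar\eta]$ and all $\varepsilon\in(0,1)$, some Transformer of depth $D$ $\varepsilon$-emulates $T$ steps of GD. Only two of its layers use attention, each with one head. Its width is at most*

$$C\big(n^2N+(N/\varepsilon)^D\big),$$

*and each weight has at most $C\log(nmN/\varepsilon)$ bits. The constant $C$ depends only on $\bar\eta$.*

The proof is in Appendix D.

**Remark 3.4.** The proof uses $\eta\le\bar\eta$ only through $h\le\bar\eta$. Larger steps are therefore covered on all inputs with $\eta K/m\le\bar\eta$. If width is left unrestricted, as in [1], Lemma 3.1 and a table indexed by the counts and the query history handle every step size and initialization. The assumptions of Theorem 3.3 are used to make the width polynomial.

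### 3.2 Is One Attention Layer Enough?

With a single attention layer, the size must grow polynomially with the number of examples, even for one GD step.

**Proposition 3.5.** *Let $N\ge3$, $T\ge1$, $0<\eta<4$ and $\varepsilon\le\eta/(100nN)$. Consider a Transformer of depth $D$ and width $d$, with weights bounded by $2^B$, $B\ge1$. Suppose only one layer uses attention, with $H$ heads. If it $\varepsilon$-emulates $T$ steps for next-observation prediction, then*

$$HdD\,\big(B+\log(Hd/\varepsilon)\big)=\Omega(m/n).$$

The proof, in Appendix E, adapts the argument of Sanford, Hsu and Telgarsky [5].

## 4 Related Works

**Gradient Descent in Context.** The closest result is that of Dai et al. [1], from which we take the problem and the reduction (1). Hao et al. [6] use depth $O(\log n+T)$ for squared loss on linear HMM features. The constructions of Bai et al. [7] and of Zhang and Cao [8] allow general covariates, and their depth is proportional to the number of steps.

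**Counting Heads.** Conditional $n$-gram frequencies can be computed with three single-head layers [2], or with two [3]. D'Angelo et al. [4] obtain smoothed counts using an attention sink, a device we borrow. These frequencies are the limit of the GD predictions as $T\to\infty$, but they do not give the finite iterates. Benhaim, Bach and Kunstner [9] study scaling laws for softmax cross-entropy dynamics.

**Parallel Evaluation.** Correcting a whole trajectory at once is the principle of parallel Newton and Picard methods, surveyed in [10]. Those methods repeat a scan of logarithmic depth. We also use three classical ideas: recursive guessing of intermediate states [11], Maurey's sampling method [12], and the small metric entropy of concave functions [13].

## 5 Limitations and Conclusions

For the non-linear $n$-gram predictor, the number of GD steps places no demand on Transformer depth, even at polynomial width. The depth of a model alone therefore does not bound how many steps its predictions can reflect.

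The result concerns expressivity. Our constants are very large, and we do not claim that training finds these weights. The size bound uses zero initialization, a stable step size and the decoupling in (1). It does not cover the additive $n$-gram features also discussed in [1].

# Appendices

**Table of Contents**

- Appendix A: Properties of the Gradient Descent Map
- Appendix B: Correcting an Approximate Orbit
- Appendix C: Circuit Construction for the Whole Trajectory
- Appendix D: Transformer Construction
- Appendix E: One Attention Layer Is Not Enough

Throughout, $\|\cdot\|$ is the sup norm, $N\ge2$ and $p=a/h$. We may assume $1\le\bar\eta<4$. The positive constants $C,c$ depend only on $\bar\eta$ and may change between lines. A *path* is a sequence $(z_s)$ in $\mathbb R^N$ indexed by an integer interval. Its *defect* is $\sum_s\|z_{s+1}-\Phi(z_s)\|$. An *orbit* is a path of defect zero.

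## A Properties of the Gradient Descent Map

Put $q=\sigma(z)$ and $A(z)=h(\operatorname{diag}q-qq^\top)$. This is the graph Laplacian with edge weights $hq_iq_j$. Its diagonal entries are at most $h/4$, so $0\preceq A(z)\preceq(h/2)I$. The Jacobian $\Phi'(z)=I-A(z)$ is therefore symmetric and stochastic, with diagonal entries at least $1-\bar\eta/4$.

**Lemma A.1 (Stability).** *Fix $\gamma\in(0,\pi/4)$ with $4\cos^2\gamma\ge\bar\eta$.*

1. *$\Phi$ is nonexpansive. A path differs from the orbit of its first point by at most its defect.*
2. *$\mathbf 1^\top\theta_s=0$ and $\|\theta_s\|\le2\log(N(2+hs))+1$.*
3. *$\Phi$ is holomorphic near $\{z\in\mathbb C^N:\|\operatorname{Im}z\|\le\gamma\}$, and $\|\operatorname{Im}\Phi(z)\|\le\|\operatorname{Im}z\|$ on this set.*

*Proof.* Part 1 holds because the Jacobian is stochastic.

For part 2, note that $\Phi$ preserves coordinate sums. Let $\kappa=1/(2+hs)$ and $z=\log((1-\kappa)p+\kappa\mathbf 1/N)$. Then $\|z\|\le\log(N/\kappa)$ and $\|\Phi(z)-z\|\le h\kappa$. By part 1, $\|\theta_s-z\|\le\|z\|+sh\kappa\le\|z\|+1$.

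For part 3, write $z=\alpha+\mathrm i\beta$, $q=\sigma(\alpha)$ and $Z=\sum_jq_je^{\mathrm i\beta_j}$. Then $\operatorname{Re}Z\ge\cos\gamma$, and

$$\operatorname{Im}\Phi(z)_i=\beta_i-\frac h{|Z|^2}\sum_{j\ne i}q_iq_j\sin(\beta_i-\beta_j)=\beta_i-\sum_{j\ne i}\omega_{ij}(\beta_i-\beta_j),$$

where $0\le\omega_{ij}\le hq_iq_j/\cos^2\gamma$. Since $\sum_{j\ne i}\omega_{ij}\le1$, this is a convex combination of the $\beta_j$. ∎

**Lemma A.2 (Speed).** *Let $z_0,\dots,z_s$ be an orbit with $s\ge1$ and all $\|z_t\|\le R$, where $R\ge\log(N(2+hs))$. Then $\|\Phi(z_s)-z_s\|\le CR^2/s$.*

*Proof.* Put $q_t=\sigma(z_t)$, $x_t=hq_t$, $d_t=a-x_t$ and $\lambda_t=\log\sum_ie^{z_{t,i}}$. Then $\mathbf 1^\top d_t=0$, $\|d_t\|\le h$ and $|\lambda_t-\log N|\le R$. Moreover,

$$d_{t+1}=(I-\bar A_t)d_t,\qquad \bar A_t=\int_0^1A(z_t+\tau d_t)\,d\tau .$$

The matrix $I-\bar A_t$ is stochastic, so $\max_id_{t,i}$ and $b_t:=-\min_id_{t,i}$ are nonincreasing. The edge weights of $\bar A_t$ are at least $e^{-16}x_{t,i}q_{t,j}$.

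*Negative coordinates.* Let $g=d_t+b_t\mathbf 1\in[0,8]^N$ and $\bar g=q_t^\top g$. Since $g_i+x_{t,i}=a_i+b_t\ge b_t$,

$$d_{t+1,i}+b_t=((I-\bar A_t)g)_i\ge c\,(g_i+x_{t,i}\bar g)\ge c\,b_t\bar g/8 .$$

Thus $b_{t+1}\le b_te^{-c\bar g}$. We also have $\lambda_{t+1}-\lambda_t+b_t=\log(q_t^\top e^g)\le C\bar g$. Summing over the first $t$ steps gives $tb_t-2R\le C\log(h/b_t)$ whenever $b_t>0$. If $b_t\ge1/t$, the logarithm is at most $R$. In all cases,

$$b_t\le CR/t\qquad(1\le t\le s).\tag{2}$$

*Positive coordinates.* We may assume $s\ge16R^2$, since $\|d_s\|\le4$. On $[s/2,s]$, each $z_{t,i}$ and $\lambda_t$ decreases by at most $CR/s$ per step, by (2). Hence $\lambda$ has total variation at most $CR$ there.

Put $\Delta=\lfloor s/(8R)\rfloor$. The range $[s/2,s]$ contains at least $R$ non-overlapping integer intervals of length $2\Delta$. On one of them, $[t_0,t_0+2\Delta]$, the variation of $\lambda$ is at most $C$. Since $\log x_{t,i}=\log h+z_{t,i}-\lambda_t$, we get $x_{t',i}\ge c\,x_{t,i}$ for all $t\le t'$ in this interval.

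Let $v=C_1R/\Delta$, with $C_1\ge4$ to be chosen. Each coordinate has a time $t\in[t_0,t_0+\Delta)$ at which $d_{t,i}\le2R/\Delta\le v/2$. So $a_i\ge v$ implies $x_{t,i}\ge cv$ throughout $[t_0+\Delta,t_0+2\Delta]$, with $c$ independent of $C_1$.

For $t$ in that range, let $g_t=(d_t-v\mathbf 1)_+$, let $U$ be its support, and let $\bar g_t=q_t^\top g_t$. On $U$ we have $a_i\ge v$. Also,

$$\sum_{i\notin U}x_{t,i}\ge-\sum_{i\notin U}d_{t,i}=\sum_{i\in U}d_{t,i}\ge v|U| .$$

Consequently,

$$g_t^\top\bar A_tg_t\ge c\sum_ix_{t,i}(g_{t,i}-\bar g_t)^2\ge cv\sum_{i\in U}\big[(g_{t,i}-\bar g_t)^2+\bar g_t^2\big]\ge cv\|g_t\|_2^2 .$$

Jensen's inequality gives $0\le g_{t+1}\le(I-\bar A_t)g_t$. Therefore

$$\|g_{t+1}\|_2^2\le\|g_t\|_2^2-(2-h/2)\,g_t^\top\bar A_tg_t\le e^{-cv}\|g_t\|_2^2 .$$

Since $\|g_t\|_2\le h$, a large $C_1$ gives $\|g_{t_0+2\Delta}\|_2\le he^{-R}\le1/s$. So $\max_id_{s,i}\le v+1/s\le CR^2/s$. ∎

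From here through Appendix C, assume $a_1\ge\dots\ge a_N$.

**Lemma A.3 (Shape).** *Suppose $N\ge9$. For each $s$ there is a smooth, nondecreasing, concave, $s$-Lipschitz function $f_s$ on $[0,a_9]$ with $\theta_{s,i}=f_s(a_i)$ for all $i\ge9$.*

*Proof.* Put $w_s=h/\sum_ie^{\theta_{s,i}}$. Define $f_0=0$ and $f_{s+1}(\alpha)=f_s(\alpha)-w_se^{f_s(\alpha)}+\alpha$, so that $f_s(a_i)=\theta_{s,i}$. In the notation of the last proof, the orbit of zero has $b_s\le b_0\le h/N$. Hence

$$w_se^{f_s(a_9)}=x_{s,9}\le a_9+h/N\le1 .$$

The map $y\mapsto y-w_se^y$ is nondecreasing, concave and 1-Lipschitz where $w_se^y\le1$. The claim follows by induction on $s$. ∎

## B Correcting an Approximate Orbit

### B.1 Conventions

Take $S,N,T,a$ as in Theorem 3.2, and put $L=\log S$. We enlarge $S_0$ as needed to absorb constants, so all exponents written $O(1)$ are absolute. Lemma A.1 and $h\ge1/S$ give $\|\theta_s\|\le5L$ and $\|\log(h\sigma(\theta_s))\|\le12L$ for $s\le T$.

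Call a quantity *computable* if, for each fixed $\kappa$, a threshold circuit of absolute constant depth and size polynomial in $S$ approximates it within $S^{-\kappa}$. The circuit may behave arbitrarily when the stated hypotheses fail. We use two standard facts.

- Iterated addition, iterated multiplication, division, comparison and sorting of polynomially many integers of polynomial length have such circuits [14, 15].
- Every function of $O(L)$ bits with polynomially many output bits has such a circuit, by a table.

In particular, we can sort $a$, multiply two matrices of polynomial size, and evaluate $\sigma$ and $\Phi$ on vectors of norm $O(L)$. A constant number of numerical stages can be composed when each amplifies errors by at most $S^{O(1)}$.

Define *checkpoints* $0=t_0<\dots<t_J=T$ by

$$t_{j+1}=\min\{T,\ t_j+\max(1,\lfloor t_jL^{-5}\rfloor)\},$$

and put $\varrho(s)=1+\min_j|s-t_j|$. Then $J=O(L^6)$, the function $\varrho$ is 1-Lipschitz, and $\sum_{s=0}^T1/\varrho(s)\le L^8$. A path on a subinterval of $[0,T]$ is *admissible* if

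$$\|z_s-\theta_s\|\le1\qquad\text{and}\qquad\|z_{s+1}-z_s\|\le L^3/\varrho(s).$$

For an $N\times N$ matrix $B$, let

$$\|B\|_*=\max_{i,j}\frac{|B_{ij}|}{\mathbb 1\{i=j\}+1/j}.$$

Summing a harmonic series gives $\|BB'\|_*\le CL\|B\|_*\|B'\|_*$. For stochastic matrices and $i\ne j$, we have $(BB')_{ij}\le B_{ij}+\max_{l\ne j}B'_{lj}$. This gives the stronger bound

$$\|B_1\cdots B_k\|_*\le1+\textstyle\sum_l\|B_l\|_*\qquad(B_l\text{ stochastic}).\tag{3}$$

Let $\mathcal X=\{0,\dots,T\}\times[N]$. A matrix $\mathsf F$ on $\mathcal X$ is *tame* if its $N\times N$ blocks satisfy

$$\|\mathsf F_{s,u}\|_*\le L^{O(1)}\Big(\frac1{1+|s-u|}+\frac1{\varrho(u)}\Big).$$

### B.2 Short Formulas Have Small Circuits

**Lemma B.1 (Sampling).** *Fix a formula with $k=O(L/\log L)$ nodes. Its leaves are vectors in $[-1,1]^{\mathcal X}$. Each internal node either multiplies two vectors entrywise or applies a tame matrix. Then the value of the formula is computable from these vectors and matrices.*

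*Proof.* Tame matrices have $\ell_\infty$ operator norm $L^{O(1)}$, and $L^{O(k)}$ is polynomial in $S$. We may therefore round all data to $O(L)$ bits while keeping these bounds.

Define a random map $\Gamma$ of $\mathbb Z\times[N]$ that acts independently on the two coordinates.

- With probability $\frac12$, shift the time by $w\in[-T,T]$, drawn with weight $1/(1+|w|)$. Otherwise reset it to $u\in[0,T]$, drawn with weight $1/\varrho(u)$.
- With probability $\frac12$, keep the second coordinate. Otherwise reset it to $j$, drawn with weight $1/j$.

Write $\pi(x,y)=\Pr(\Gamma x=y)$. All normalizing constants are $L^{O(1)}$, so a tame matrix satisfies $|\mathsf F(x,y)|\le L^{O(1)}\pi(x,y)$.

To estimate coordinate $x$ of the formula, assign the index $x$ to the root. A product node passes its index to both children. A matrix node with index $y$ draws an independent $\Gamma$, contributes the factor $\mathsf F(y,\Gamma y)/\pi(y,\Gamma y)$, and passes $\Gamma y$ to its child. A leaf contributes its entry at the assigned index. The estimate is the product of all factors, or zero if an index leaves $\mathcal X$.

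By induction on the formula, this estimate is unbiased and bounded by $L^{O(k)}$. There are only $\exp(S^{O(1)})$ choices of rounded data and root index. By Hoeffding's inequality and a union bound, some fixed list of polynomially many samples has an average within $S^{-\kappa}$ of the true value for all these choices.

The sampled indices do not depend on the data. Each output is thus a fixed linear combination of polynomially many monomials in the data, which is computable. ∎

### B.3 Bounds on the Linearized Dynamics

**Lemma B.2 (Constant coefficients).** *Let $\|z-\theta_s\|\le1$, and put $q=\sigma(z)$, $A=A(z)$ and $P=I-A$. Then $q_j\le C/j$. For $0\le k\le S$,*

$$\|P^kA\|_*\le C/(k+1),\qquad\|P^k\|_*\le CL,$$

*and $P^k$ is computable from $a$ and $z$.*

*Proof.* Let $x=hq$. By Lemma A.3, $x_i\ge e^{-2}x_j$ for $9\le i\le j$. Hence, for every $r>0$,

$$q_j\le\frac Cj,\qquad\frac{x_j/(x_j+r)}{\sum_lx_l/(x_l+r)}\le\frac Cj.\tag{4}$$

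Choose $r_0$ and $\alpha\in(0,\pi/2)$ with $\bar\eta/2<r_0<2\cos\alpha$. Let $\Sigma=\{\zeta:|\zeta|\le r_0,\ |\arg\zeta|\le\alpha\}$. On $\Sigma$ we have $|1-\zeta|\le e^{-c|\zeta|}$. Diagonalizing $A$ gives

$$P^kA=\frac1{2\pi\mathrm i}\oint_{\partial\Sigma}\zeta(1-\zeta)^k(\zeta-A)^{-1}\,d\zeta,$$

where the factor $\zeta$ cancels the pole at zero. For the first bound it suffices to show that $Y=(A-\zeta)^{-1}$ satisfies $\|Y\|_*\le C/|\zeta|$ on $\partial\Sigma\setminus\{0\}$.

On the two rays, put $b_i=x_i/(x_i-\zeta)$. The Sherman–Morrison formula gives

$$Y=\operatorname{diag}\Big(\frac1{x_i-\zeta}\Big)-\frac{bb^\top}{\zeta\sum_lb_l}.$$

Here $|x_i-\zeta|$ is comparable to $x_i+|\zeta|$. The arguments of the $b_l$ lie in an interval of length $\pi-\alpha$, so $|\sum_lb_l|\ge\sin(\alpha/2)\sum_l|b_l|$. Now (4) gives the claim.

On the arc, $Y$ has spectral norm at most $C$. The identity $Y(A-\zeta)=I$ reads

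$$\zeta Y_{ij}=Y_{ij}x_j-(Yx)_iq_j-\mathbb 1\{i=j\},$$

and (4) again gives the claim. The second bound follows from $P^k=I-\sum_{l<k}P^lA$.

To compute the powers, round $q$ to a probability vector with a common denominator polynomial in $S$. The matrix $P$ stays stochastic, so the error in $P^k$ is at most $k$ times the error in $P$, in $\ell_\infty$ operator norm. Let $Q$ be a common denominator of $P$, and let $B$ be the least power of two above $2Q^{S+1}$. Since $QP$ is diagonal plus rank one, Sherman–Morrison evaluates

$$(I-QP/B)^{-1}=\sum_{k\ge0}B^{-k}(QP)^k$$

exactly, in a constant number of stages of rational arithmetic. For $k\le S$, the entries of $(QP)^k$ are integers in $[0,B)$. The terms with $k>S$ sum to less than $B^{-S}$. So the required powers can be read from the base-$B$ digits. ∎

For an admissible path, write $q_s=\sigma(z_s)$, $A_s=A(z_s)$ and $G_{s,u}=(I-A_{s-1})\cdots(I-A_u)$, with $G_{u,u}=I$.

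**Lemma B.3 (Varying coefficients).** *All the matrices $G_{s,u}$ are computable from $a$ and the path. The matrix $\mathsf F$ with blocks $\mathsf F_{s,u}=-G_{s,u+1}A_u$ for times $u<s$ of the path, and zero blocks elsewhere, is tame.*

*Proof. Short intervals.* Fix $u$, and put $\ell(u)=\max(1,\lfloor\varrho(u)L^{-8}\rfloor)$ and $P=I-A_u$. For $u\le t<u+\ell(u)$, admissibility gives $\|z_t-z_u\|\le2L^{-5}$. Direct multiplication shows that

$$A_t-A_u=A_uE_t,\qquad E_t=\operatorname{diag}(q_t/q_u-\mathbf 1)\,(I-\mathbf 1q_t^\top),$$

and $\|E_t\|_*\le CL^{-5}$ by (4). For $u<s\le u+\ell(u)$, the matrices $Y_s=G_{s,u+1}$ therefore solve

$$Y_s=P^{s-u-1}+(\mathsf VY)_s,\qquad(\mathsf VY)_s=-\sum_{u<t<s}P^{s-1-t}A_uE_tY_t .$$

By Lemma B.2, the blocks of $\mathsf V$ have $*$-norm at most $CL^{-4}/(s-t)$. In particular, $\mathsf V$ is tame. Since

$$\sum_{u<t<s}\frac1{s-t}\le CL\qquad\text{and}\qquad\sum_{u<t<s}\frac{s-u}{(s-t)(t-u)}\le CL,$$

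its operator norm is at most $CL^{-2}$ for each of the norms $\max_s\|Y_s\|_*$ and $\max_s(s-u)\|Y_s\|_*$. Apply the first norm to $Y_s$ and the second to $Y_sA_u$. Using $G_{s,u}=Y_s-Y_sA_u$, we obtain

$$\|G_{s,u}\|_*\le CL,\qquad\|G_{s,u+1}A_u\|_*\le\frac C{s-u}\qquad(u<s\le u+\ell(u)).\tag{5}$$

The Neumann series for $Y$ reaches accuracy $S^{-\kappa}$ after $O(L/\log L)$ terms. Each column of each term is computable by Lemmas B.1 and B.2.

*Long intervals.* Split $[u,s]$ by iterating $t\mapsto t+\ell(t)$. Each full piece contributes at least $1/(4L^8)$ to $\sum_t1/\varrho(t)$, so there are $O(L^{16})$ pieces. By (3) and (5), $\|G_{s,u}\|_*\le L^{O(1)}$ for all $u\le s$. For $s>u':=u+\ell(u)$, it follows that

$$\|G_{s,u+1}A_u\|_*\le CL\,\|G_{s,u'}\|_*\,\|G_{u',u+1}A_u\|_*\le\frac{L^{O(1)}}{\ell(u)}\le\frac{L^{O(1)}}{\varrho(u)} .$$

Together with (5), this proves that $\mathsf F$ is tame.

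To compute $G_{s,u}$, multiply the matrices of the pieces in consecutive groups of $\lfloor\sqrt L\rfloor$, and repeat. Every partial product is some $G_{s',u'}$, which is tame when placed in one diagonal block. So Lemma B.1 applies in each round, and a constant number of rounds suffices. ∎

### B.4 The Correction Step

**Lemma B.4 (Correction).** *Given $a$ and an admissible path of defect at most $L^{-1/40}$, the orbit of its first point on the same interval is computable.*

*Proof.* Let $r_s=z_{s+1}-\Phi(z_s)$. Keep the first point fixed, and for complex $\tau$ define

$$z_{s+1}(\tau)=\Phi(z_s(\tau))+(1-\tau)r_s .$$

At $\tau=0$ this is the given path, and at $\tau=1$ it is the desired orbit.

Let $\Lambda=L^{1/50}\le\gamma L^{1/40}$. By induction, Lemma A.1(3) shows that $z_s(\tau)$ is holomorphic near the disc $|\tau|\le\Lambda$, with

$$\|\operatorname{Im}z_s(\tau)\|\le|\tau|\sum_{u<s}\|r_u\|\le\gamma .$$

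Write $\xi(\tau)=z(\tau)-z=\sum_{k\ge1}\xi^{(k)}\tau^k$. The coefficients are real, so $\Lambda^k\xi^{(k)}$ is the $k$-th sine coefficient of $\operatorname{Im}z(\Lambda e^{\mathrm i\varphi})$. Hence $\|\xi^{(k)}\|\le2\gamma\Lambda^{-k}$. It suffices to compute $\xi^{(k)}$ for $k=O(L/\log L)$.

We have the exact identity

$$\Phi(z_s+\xi_s)-\Phi(z_s)=\xi_s-A_s\frac{e^{\xi_s}}{q_s^\top e^{\xi_s}}.$$

Let $\mathsf Q$ be block diagonal with blocks $\mathbf 1q_s^\top$. It is tame by (4). With all powers and products taken entrywise, the degree-$j$ part of $e^\xi/\mathsf Qe^\xi$ is

$$\mathcal R_j(\xi)=\sum_{l\ge0}\ \sum_{\substack{j_0\ge0,\ j_1,\dots,j_l\ge1\\ j_0+\dots+j_l=j}}\frac{(-1)^l}{j_0!\cdots j_l!}\ \xi^{j_0}\,\mathsf Q(\xi^{j_1})\cdots\mathsf Q(\xi^{j_l}),$$

a sum of $2^j$ terms. Since $A_s\mathbf 1=0$,

$$\xi_{s+1}=(I-A_s)\xi_s-\tau r_s-A_s\sum_{j\ge2}\mathcal R_j(\xi)_s .$$

Solving the linear part gives the following identity of power series in $\tau$:

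$$\xi=\tau\beta+\sum_{j\ge2}\mathsf F\,\mathcal R_j(\xi),\qquad\beta_s=-\sum_{u<s}G_{s,u+1}r_u .$$

Here $\|\beta\|\le1$, and $\beta$ and $\mathsf F$ are computable by Lemma B.3.

Repeated substitution expresses $\xi^{(k)}$ as a sum over plane trees with $k$ leaves, in which every internal node has at least two children. A node with $j$ children selects one term of $\mathcal R_j$. Such a tree has at most $2k$ edges, so there are at most $4^{2k}$ trees and at most $2^{2k}$ selections for each. Every summand is a fixed coefficient in $[-1,1]$ times a formula with $O(k)$ nodes in $\beta$, $\mathsf F$ and $\mathsf Q$. Since $64^k$ is polynomial in $S$, Lemma B.1 completes the proof. ∎

## C Circuit Construction for the Whole Trajectory

Put $\delta=L^{-1/10}$. Call a vector $z$ *good at time $s$* if

$$\|z-\theta_s\|\le9\delta\qquad\text{and}\qquad\|\Phi(z)-z\|\le3L^4/(s+1).$$

**Lemma C.1 (Candidates).** *For each $s\le T$, a threshold circuit of constant depth and polynomial size maps $a$ to a list of at most $\exp(L^{2/3})$ vectors, one of which is good at time $s$.*

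*Proof.* Let $x=h\sigma(\theta_s)$ and $v=L^3/(s+1)$. We have $\|x-a\|\le v$, by Lemma A.2 for $s\ge1$ and trivially for $s=0$. Call coordinate $i$ *light* if $a_i<Lv$.

*Describing the light coordinates.* By Lemma A.3, the light coordinates with $i\ge9$ satisfy $\log x_i=f((s+1)a_i)$. Here $f$ is a smooth, nondecreasing, concave, 1-Lipschitz function on a subinterval of $[0,L^4]$, with values in $[-12L,0]$.

Partition its domain as follows. The region where $f'\le\delta L^{-4}$ is one piece. On each other piece, $f$ rises by at most $\delta\sqrt L$ and $f'$ varies by a factor of at most $1+L^{-1/2}$. This takes

$$O(\sqrt L/\delta+\sqrt L\log L)=O(L^{3/5})$$

pieces. On each piece, the tangent at the left endpoint exceeds $f$ by at most $\delta$. Indeed, the excess is at most $\delta L^{-4}\cdot L^4$ on the flat piece, and at most $L^{-1/2}$ times the rise on the others.

Thus $f$ is within $\delta$ of the minimum of these tangents. Their slopes lie in $[0,1]$ and their intercepts in $[-2L^4,0]$. Rounding both to a grid of mesh $L^{-6}$ leaves a total error of at most $2\delta$. For light coordinates $i\le8$, specify $\log x_i$ directly on a grid of mesh $\delta$.

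There are $\exp(O(L^{3/5}\log L))\le\exp(L^{2/3})$ such descriptions, and the set of descriptions does not depend on $a$. Each gives computable estimates $y_i$ for the light coordinates. For one of them, $|y_i-\log x_i|\le2\delta$ for all light $i$.

*Forming a candidate.* Given a description, set $x_i^\pm=e^{y_i\pm2\delta}$ for light $i$, and $x_i^\pm=a_i\pm v$ otherwise. For the correct description,

$$x^-\le x\le x^+,\qquad x_i^+/x_i^-\le e^{4\delta},\qquad\|x^\pm-a\|\le2Lv .$$

Let $\hat x$ be the point of the segment from $x^-$ to $x^+$ with coordinate sum $h$. Let $z$ be $\log\hat x$ minus its mean.

Since $\theta_s$ is $\log x$ minus its mean, $\|z-\theta_s\|\le8\delta$. Also, $\Phi(z)-z=a-\hat x$ has norm at most $2L^4/(s+1)$. All the numbers $x_i^-$ and $x_i^+-x_i^-$ are at least $S^{-O(1)}$, so $z$ is computable. A sufficiently accurate approximation to $z$ is good. ∎

**Proof of Theorem 3.2.** Sort $a$, and undo the permutation at the end. Compute the candidate lists at all checkpoints. At time zero, use the single good candidate $0$.

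Let $g=\lfloor L^{1/20}\rfloor$. The blocks of level zero are the intervals $[t_j,t_{j+1}]$. A block of the next level joins at most $g$ consecutive blocks. Since $J=O(L^6)$, an absolute constant number of levels reaches the block $[0,T]$.

For each block, and each candidate at its left endpoint, we compute a path on the block. We maintain the following invariant: *if the candidate is good, the path is within $S^{-2}$ of its orbit.*

*Level zero.* If the block has length one, evaluate $\Phi$. Otherwise its length is at most $t_jL^{-5}$, so the constant path at a good candidate has defect at most $3/L$. By Lemma A.1(1), this path stays within $9\delta+3/L\le1$ of $(\theta_s)$. It is therefore admissible, and Lemma B.4 applies.

*Higher levels.* Fix the initial candidate. In parallel, try every choice of candidates at the left endpoints of the other sub-blocks. There are at most $\exp(gL^{2/3})\le S$ choices. For each choice, do the following.

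1. Concatenate the paths from the previous level, using the later path at each shared endpoint.
2. Apply the circuit of Lemma B.4 with accuracy $S^{-5}$.
3. Reset the first point to the initial candidate, and clip all entries to $[-6L,6L]$.
4. Compute the defect to within $S^{-3}$.

Return the path with the smallest computed defect.

Suppose the initial candidate is good, and consider a choice in which all candidates are good. The concatenation is within $9\delta+S^{-2}$ of $(\theta_s)$. Inside a sub-block starting at $t$, its step at time $s$ has length at most

$$\frac{CL^2}{1+s-t}+2S^{-2}\le\frac{L^3}{\varrho(s)},$$

by Lemma A.2 with $R=6L$ (the case $s=t$ is trivial). At a junction, $\varrho(s)\le2$ and the step has length at most $6$. So the concatenation is admissible.

Each junction adds at most $19\delta$ to its defect, and every other step adds at most $2S^{-2}$. The total is at most $19g\delta+2/S\le L^{-1/40}$. Lemma B.4 therefore applies. The orbit has norm at most $6L$, so step 3 does not increase the error, and the resulting path has defect at most $2S^{-4}$.

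The path we return thus has defect at most $2S^{-4}+2S^{-3}\le S^{-2}$, and it starts at the initial candidate. Lemma A.1(1) gives the invariant.

Each level has constant depth and polynomial size. At the top level, the orbit of the candidate $0$ is $\theta_0,\dots,\theta_T$. ∎

## D Transformer Construction

**Proof of Lemma 3.1.** Every sublayer writes to fresh coordinates. Let $\operatorname{clip}(x)=\mathrm{ReLU}(x)-\mathrm{ReLU}(x-1)$, and let $\Gamma$ be a sufficiently large integer of order $\log(nmN\Lambda)$.

*Layer 1.* This layer has no attention. It creates $n+1$ slots of dimension $N$ and writes $u_t$ into slot $t\bmod(n+1)$. It also computes $y_{t-1}\mathbb 1\{t>1\}$. Each output is the AND of two bits and takes one ReLU.

*Layer 2.* The head averages the slots, with score $0$ at lags $0,\dots,n$ and score $-\Gamma$ elsewhere. For $0\le j\le n$, slot $(t-j)\bmod(n+1)$ then holds $u_{t-j}/\min(t,n+1)$ up to error $1/(4n+4)$. Here we set $u_{t-j}=0$ when $t-j<1$.

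Let $x$ be coordinate $i$ of slot $(r-j)\bmod(n+1)$, and let $b=\mathbb 1\{t\equiv r\}$. Then

$$\operatorname{clip}\big(4(n+1)(x+b-1)-1\big)=b\,u_{t-j,i}.$$

Summing over $r$ recovers $u_{t-1},\dots,u_{t-n}$ exactly, using $O(n^2N)$ units.

*Layer 3.* The last position $t=n+m$ gives position $s$ the score

$$\Gamma\Big(n\,\mathbb 1\{s=1\}+\sum_{j=1}^nu_{s-j}^\top u_{t-j+1}\Big)$$

and reads the value $(y_{s-1}\mathbb 1\{s>1\},\ \mathbb 1\{s=1\})$. The score equals $\Gamma n$ at $s=1$ and at the $K$ positions that follow a matching history. Elsewhere it is at most $\Gamma(n-1)$. So the head returns $(\nu,1)/(K+1)$, up to error $2(n+m)e^{-\Gamma}$.

The linear form $(w^\top\nu-k+\frac12)/(K+1)$ has magnitude at least $1/(2m+2)$, and its sign decides the test. By the choice of $\Gamma$, the computed form has error at most $1/(4m+4)$. Multiplying it by $4m+4$ and clipping gives the exact bit. ∎

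**Proof of Theorem 3.3.** Let $M=\lceil C_0(N/\varepsilon)^2\rceil$, with $C_0=C_0(\bar\eta)$ large, and let $Q=M^3$. Use Lemma 3.1 to evaluate the tests

$$\mathbb 1\{Q\nu_i\ge jK\}\quad(i\le N,\ 1\le j\le Q),\qquad\mathbb 1\{QhT\ge j\}\quad(1\le j\le QM).$$

Each test of the second kind has the form $\mathbb 1\{K\ge k\}$ with $1\le k\le m+1$. Summing these bits gives $\lfloor Q\min(hT,M)\rfloor$ and, when $K>0$, the numbers $\lfloor Qp_i\rfloor$. A threshold circuit now distinguishes two cases.

*Case $hT\ge M$.* Lemmas A.1(2) and A.2 give

$$\|p-\sigma(\theta_T)\|_1\le\frac{CN\log^2(N(2+hT))}{hT}\le\frac{CN}{\sqrt M}\le\frac\varepsilon2 .$$

Output the logits $\log(1+\lfloor Qp_i\rfloor)$ to within $1/Q$. Their softmax is within $O(N/Q)\le\varepsilon/2$ of $p$.

*Case $hT<M$.* Put $T'=\min(T,Q)$ and $a'=Ta/T'$. Write $\theta_s(a)$ to show the dependence on $a$. We claim that

$$\|\theta_T(a)-\theta_{T'}(a')\|\le2/M .$$

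This is trivial if $T'=T$. Otherwise $h\le h':=hT/T'\le M^{-2}$. The flow $\dot\vartheta=p-\sigma(\vartheta)$ with $\vartheta(0)=0$ satisfies $\|\ddot\vartheta\|\le1$. Sampled at multiples of $h$, it has defect at most $Th^2\le1/M$ for the recursion with $a$. Sampled at multiples of $h'$, it has defect at most $T'h'^2\le1/M$ for the recursion with $a'$. So both iterates are within $1/M$ of $\vartheta(hT)$, which proves the claim.

Next set

$$S=Q^2T'\in[M^6,M^9],\qquad\hat a_i=\lfloor Qp_i\rfloor\,\lfloor QhT\rfloor/S,$$

with $\hat a=0$ when $K=0$. Then $\hat a\le a'$, $\|\hat a\|_1\le\bar\eta$, and

$$T'\|a'-\hat a\|_1\le(NM+1)/Q\le2/M .$$

The update maps for $a'$ and $\hat a$ differ by at most $2\|a'-\hat a\|_1$ everywhere. By nonexpansiveness, $\|\theta_{T'}(a')-\theta_{T'}(\hat a)\|\le4/M$.

If $\hat a=0$, output zero. Otherwise compute $\theta_{T'}(\hat a)$ by Theorem 3.2. The logits are within $7/M$ of $\theta_T(a)$. Softmax is 2-Lipschitz from $\ell_\infty$ to $\ell_1$, so the prediction error is at most $14/M\le\varepsilon$.

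*Implementation.* The circuit has absolute constant depth and size $M^{O(1)}$. For an integer $x$, we have $\mathbb 1\{x\ge k\}=\operatorname{clip}(x-k+1)$. Each level of the circuit is therefore one Transformer layer without attention, with integer weights of magnitude $M^{O(1)}$. The final affine map assembles the logits from their $O(\log M)$ bits. Together with Lemma 3.1, this gives the stated depth, width and precision. ∎

## E One Attention Layer Is Not Enough

**Proof of Proposition 3.5.** We may assume $k=\lfloor m/(n+1)\rfloor\ge1$, so that $k\ge m/(4n)$. By the Gilbert–Varshamov bound, there is a code $\mathcal C\subset\{1,2\}^k$ with $2^{\Omega(k)}$ words and pairwise Hamming distance at least $k/4$.

For $w\in\mathcal C$ and $U\subset[k]$, build an input as follows. Block $j$ consists of $n$ copies of the symbol $3$ if $j\in U$, or $n$ copies of $1$ otherwise, followed by $w_j$. After the $k$ blocks, append $n$ copies of $3$. Pad on the left with $1$s to length $n+m$. The count vector of this input is $\nu=\sum_{j\in U}e_{w_j}$.

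*Distinct words must be distinguished.* Take $w\ne w'$ in $\mathcal C$. After exchanging them if necessary, the set $U=\{j:w_j=1,\ w'_j=2\}$ has at least $k/8$ elements. The inputs $(w,U)$ and $(w',U)$ have $a=he_1$ and $a=he_2$ respectively, where $h\ge\eta/(32n)$.

For $a=he_1$, the first step creates a gap of $h$ between the first logit and all the others. Later steps never reduce this gap. The case $a=he_2$ is symmetric. So the two GD predictions differ in $\ell_1$ by at least

$$\frac{2(1-e^{-h})}N\ge\frac\eta{32nN}>3\varepsilon .$$

*One attention layer keeps little information.* Before the attention layer, each position depends only on its own token and its index. The last token is fixed. For each head, the word $w$ therefore affects the last position only through two quantities:

- the logarithm of the average exponentiated score over the positions holding $w$;
- the attention-weighted mean of the values over those positions.

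These $H(d+1)$ numbers do not depend on $U$. They are bounded by $\Lambda=(2^BHd)^{O(D)}$, and for each $U$ the output is a $\Lambda$-Lipschitz function of them.

Partition their range into $(\Lambda/\varepsilon)^{O(Hd)}$ cells of side $\varepsilon/\Lambda$. Two words in the same cell give outputs within $\varepsilon$ of each other for every $U$. Their GD predictions would then be within $3\varepsilon$, which is impossible. So there are at least $|\mathcal C|$ cells, and $Hd\log(\Lambda/\varepsilon)=\Omega(k)$. ∎
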